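# Additive oracle complexity for finite-sum minimax problems with a low-dimensional variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex-concave saddle point problems whose objective is an average of $m$ functions plus composite terms. One variable has small dimension $n$. In the other variable the average is smooth and strongly concave with condition number $\kappa$. Gladin and Borodich solved such problems with $\widetilde O(mn+n\sqrt{m\kappa})$ component gradients. We show that $\widetilde O(mn+\sqrt{m\kappa})$ component calls suffice when the summands are affine in the small variable and the composite terms are known. This case contains Lagrangian duals and worst-group risk minimization. Both terms of the bound are matched by lower bounds up to logarithms. Already for $m=1$ the result improves, on this class, the bound $\widetilde O(n+\sqrt{n\kappa})$ of Fomin and Gasnikov. For general summands we obtain $\widetilde O(mn+\sqrt{mn\kappa})$ gradients in the large variable, with the other oracle counts of Gladin and Borodich preserved.

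**Keywords:** saddle point problems, oracle complexity, variance reduction, low-rank approximation, cutting-plane methods

## Introduction

Many minimax problems pair a long vector $y$ of model parameters with a short vector $x\in\mathbb R^n$. In learning under $n$ constraints, $x$ consists of Lagrange multipliers. In robust learning, it weights $n$ groups of data. The objective is usually an average over $m$ examples, and in both applications each summand is affine in $x$.

General variance-reduced methods for saddle point problems [Palaniappan, Bach, 2016; Tominin et al., 2021] converge linearly under strong convexity in both variables, at a rate that depends on the strength of the coupling. When $n$ is small, a cutting-plane method in $x$ removes these restrictions. In [Gladin, Borodich, 2022], each of the $\widetilde O(n)$ cuts of Vaidya's method is computed by L-Katyusha, at a total cost of $\widetilde O(n(m+\sqrt{m\kappa}))$ gradients in $y$. A related deterministic scheme for constrained problems appears in [Xu, 2020].

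The best improvement known to us is the certificate transport method of [Fomin, Gasnikov, 2026]. It needs $\widetilde O(n+\sqrt{n\kappa})$ full gradients, and its authors ask whether the term $\sqrt{n\kappa}$ is optimal. For affine coupling, accelerated rates are also available if the whole Jacobian is evaluated at each step [Nesterov, 2018, Section 2.3; Zhang, Lan, 2022; Lezane, Langer, Koolen, 2026]. One Jacobian, however, costs $n$ gradients. Thus each of these approaches multiplies $\sqrt\kappa$ by a power of $n$.

Our main result, Theorem 1, removes this factor for affine coupling. For general coupling we do not obtain an additive bound. There, Theorem 2 reduces the factor $n$ of Gladin and Borodich to $\sqrt n$ by extending certificate transport to finite sums.

### *Preliminaries*

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a problem $\min_{x\in\mathcal X}\max_yF(x,y)$, put
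$$G(x)=\max_yF(x,y),\qquad G_*=G(x_*)=\min_{x\in\mathcal X}G(x).$$

**Definition 1.** A random pair $(\tilde x,\tilde y)$ is an $(\varepsilon,\sigma)$-solution if, with probability at least $1-\sigma$, both $G(\tilde x)-G_*\le\varepsilon$ and $G(\tilde x)-F(\tilde x,\tilde y)\le\varepsilon$.

The notation $\widetilde O$ hides a polynomial in the logarithms of $m$, $n$, $\kappa$, $1/\sigma$, $B/\varepsilon$ and $\mathcal R/\rho$. The last two ratios are defined below, and we assume $\varepsilon<B$.

### *Formulation of the problem*

We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathbb R^d}\Big[F(x,y)=g(x)+f(x,y)-h(y)\Big],\qquad f=\frac1m\sum_{i=1}^mf_i.\tag{1}$$
The Bregman divergence of $-f(x,\cdot)$ is
$$D_x(y,y')=f(x,y')+\langle\nabla_yf(x,y'),y-y'\rangle-f(x,y).$$

**Condition 1.**

1. *The set $\mathcal X\subset\mathbb R^n$ is compact and convex. It contains a ball of radius $\rho$ and lies in a given ball of radius $\mathcal R$.*
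2. *The function $h$ is proper, closed and convex. For $y\in\operatorname{dom}h$, the function $F(\cdot,y)$ is convex and continuous.*
3. *Each $f_i$ is concave and differentiable in $y$, and for all $x\in\mathcal X$ and $y,y'\in\mathbb R^d$,*
$$D_x(y,y')\ge\frac\mu2\|y-y'\|^2,\qquad \frac1m\sum_{i=1}^m\|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')\|^2\le2LD_x(y,y').\tag{2}$$
4. *We are given $y^0\in\operatorname{dom}h$ and $B$ such that $G(x)-F(x',y^0)\le B$ for all $x,x'\in\mathcal X$.*

This is the setting of [Gladin, Borodich, 2022], with the quantities inside the logarithms made explicit. By (2), $f$ is $L$-smooth in $y$, so $D_x(y,y')\le\frac L2\|y-y'\|^2$ and $\kappa:=L/\mu\ge1$.

A *component call* returns the value and both partial gradients of one $f_i$ at a point of $\mathcal X\times\mathbb R^d$. Put $p=n+1$ and $\hat x=(1,x)\in\mathbb R^p$.

**Condition 2.** *We have $f_i(x,y)=-\langle\hat x,q_i(y)\rangle$ for some maps $q_i:\mathbb R^d\to\mathbb R^p$. The set $\mathcal X$ and the functions $g,h$ are known.*

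Under Condition 2 we count only component calls, and auxiliary convex problems that do not involve the $f_i$ are solved exactly. The maps $q_i$ may be nonlinear, $g$ and $h$ may be nonsmooth, and no bound on the Jacobians of the $q_i$ is assumed.

Table 1. Numbers of component gradients, up to logarithms. A full gradient is counted as $m$ component gradients.

| Method | Coupling | $\nabla_yf_i$ | $\nabla_xf_i$ |
|---|---|---|---|
| [Gladin, Borodich, 2022] | general | $mn+n\sqrt{m\kappa}$ | $mn$ |
| [Fomin, Gasnikov, 2026] | general | $mn+m\sqrt{n\kappa}$ | $mn$ |
| **Theorem 2** | general | $mn+\sqrt{mn\kappa}$ | $mn$ |
| Acceleration with full Jacobians | affine | $mn\sqrt\kappa$ | $m\sqrt\kappa$ |
| **Theorem 1** | affine | $mn+\sqrt{m\kappa}$ | $mn+\sqrt{m\kappa}$ |

## Outline of the Approach

Assume Conditions 1 and 2. We run an accelerated method in $y$ and store an approximation of the Jacobian of every $q_i$. We shall show that maintaining these approximations for the whole run costs, up to logarithms, as much as computing them once.

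The first step is a choice of coordinates for $x$. For a probability measure $\nu$ on $\mathcal X$, let $c(\nu)$ be its mean and let $\Sigma(\nu)=\mathbb E_\nu\hat x\hat x^\top$. If $\Sigma(\nu)\succ0$, put
$$\mathcal X(\nu)=\{x\in\mathcal X:\ \hat x^\top\Sigma(\nu)^{-1}\hat x\le24p\}.$$
The *coordinates associated with $\nu$* are $u=(24p\Sigma(\nu))^{-1/2}\hat x$. When using them, we replace $q_i$ by $(24p\Sigma(\nu))^{1/2}q_i$, so that $f_i=-\langle u,q_i(y)\rangle$, and we write $D_u$ for $D_x$. Define the $d\times p$ matrix $J_i(y)$ by $J_i(y)u=\nabla_y\langle u,q_i(y)\rangle$, and put
$$q=\frac1m\sum_iq_i,\qquad \mathsf d(y,y')^2=\frac1m\sum_i\|J_i(y)-J_i(y')\|_F^2 .$$
The function $\mathsf d$ satisfies the triangle inequality. One component call gives $q_i(y)$ and $J_i(y)u$.

**Lemma 1.** *Let $\beta=288p$ and $x\in\frac16c(\nu)+\frac56\mathcal X(\nu)$. In the coordinates associated with $\nu$, we have $\|u\|\le1$ and*
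$$\mathsf d(y,y')^2\le\beta L\,D_u(y,y')\quad\text{for all }y,y'.\tag{3}$$

Lemma 1 covers only a contracted part of $\mathcal X$. Algorithm 1 reduces (1) to logarithmically many problems on such parts. It combines contraction of the domain, as in [Doikov, Nesterov, 2020], with the log-determinant criterion of optimal design [Kiefer, Wolfowitz, 1960].

**Algorithm 1.** Outer loop

Let $\nu_0$ maximize $\det\Sigma(\nu)$ over probability measures on $\mathcal X$. For $s=0,1,\dots$:

1. Put $\tau_s=2^{-s}B/(6(p+1))$.
2. Among probability measures on $\mathcal X(\nu_s)$, find a $\tau_s$-minimizer $\nu'$ of
$$\Psi_s(\nu)=G\big(\tfrac16c(\nu_s)+\tfrac56c(\nu)\big)-\tau_s\ln\det\Sigma(\nu).$$
3. Put $\nu_{s+1}=\frac16\nu_s+\frac56\nu'$.

**Proposition 1.** *For every $s$, we have $x_*\in\mathcal X(\nu_s)$ and $G(c(\nu_s))-G_*\le2^{-s}B$.*

To implement step 2, use the coordinates associated with $\nu_s$. For the point $u$ that corresponds to $x$, define
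$$r(u)=g(x)+\min\big\{-\tau_s\ln\det\Sigma(\nu):\ \operatorname{supp}\nu\subseteq\mathcal X(\nu_s),\ \tfrac16c(\nu_s)+\tfrac56c(\nu)=x\big\}.$$
Set $r(u)=+\infty$ if there is no such $x$ or $\nu$. The admissible matrices $\Sigma(\nu)$ form a compact convex set, and the first column of $\Sigma(\nu)$ is $(1,c(\nu))$. Hence $r$ is a known closed convex function. It is proper because $\mathcal X(\nu_s)$ has nonempty interior. Lemma 1 applies on $\operatorname{dom}r$, and step 2 amounts to finding a $\tau_s$-maximizer of
$$H(u)=\min_y\{\langle u,q(y)\rangle+h(y)\}-r(u).$$

For $T>0$ we introduce the regularized functions
$$\mathcal L_T(u,y)=\langle u,q(y)\rangle+h(y)-r(u)-\tfrac T2\|u\|^2,\qquad P_T(y)=\max_u\mathcal L_T(u,y),\qquad P_T^*=\min_yP_T(y).$$
The function $P_T$ is $\mu$-strongly convex, and one value of it costs $m$ component calls.

## The methods used

### *Vaidya's method and L-Katyusha*

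We use two known results.

**Fact 1** [Vaidya, 1996]. *Fix a ball of radius $\mathcal R$ in $\mathbb R^n$ and $0<\rho'\le\mathcal R$. Vaidya's method proposes points one at a time. Suppose each point $x$ is answered with a half-space $\{x':\langle a,x'-x\rangle\le0\}$, $a\ne0$. After $O(n\ln(2n\mathcal R/\rho'))$ answers, the intersection of the ball with these half-spaces contains no ball of radius $\rho'$.*

**Fact 2** [Hanzely, Kovalev, Richtárik, 2020; Gladin, Borodich, 2022, Corollary 1]. *Under (2), for fixed $x$ and initial error at most $\Delta_0$, L-Katyusha maximizes $F(x,\cdot)$ with expected error $\eta$. Its expected number of evaluations of $\nabla_yf_i$ and of the proximal operator of $h$ is $O((m+\sqrt{m\kappa})\ln(2+\Delta_0/\eta))$.*

### *Low-rank corrections*

A change of a Jacobian that is small in the Frobenius norm is cheap to approximate in the spectral norm. We use the randomized range finder of [Halko, Martinsson, Tropp, 2011].

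**Lemma 2.** *Let $C=J_i(y)-J_i(y')$ and $\theta>0$. With probability at least $1-\sigma$, one can find $\widehat C$ with $\|C-\widehat C\|\le\theta$ using $O\big((1+\|C\|_F^2/\theta^2)\ln^2(2/\sigma)\big)$ component calls. The value $\|C\|_F$ need not be known.*

### *A variance-reduced proximal step*

Put $\lambda=\max\{\mu,L/m\}$. The next lemma adapts saddle point SAGA [Palaniappan, Bach, 2016]. The stored part of the coupling is handled exactly, and only the remainder is sampled.

**Lemma 3.** *Let $w,\bar y\in\mathbb R^d$, $0<\delta\le T$ and matrices $\widehat J_1,\dots,\widehat J_m$ be given. There is a procedure whose output $(u^+,y^+)$ satisfies*
$$\mathcal L_T(u^+,y)\ge P_T(y^+)+\lambda\langle w-y^+,y-y^+\rangle+\tfrac12D_{u^+}(y,y^+)-\delta\quad\text{for all }y.\tag{4}$$
*If $\|J_i(\bar y)-\widehat J_i\|^2\le LT$ for all $i$, then with probability at least $1-\sigma$ it stops after $\widetilde O(m(1+\beta\Delta^+/T))$ component calls, where*
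$$\Delta^+=\lambda\|y^+-w\|^2+D_{u^+}(\bar y,y^+)+m\delta .$$
*Here $\widetilde O$ also hides logarithms of $T/\delta$ and $1+\Delta^+/T$.*

### *Acceleration with dyadic line searches*

Algorithm 2 is an accelerated proximal point method [Güler, 1992; Lin, Mairal, Harchaoui, 2015] with one extra line search per iteration. Let $\pi(k)$ be $k$ minus the largest power of two that divides $k$, as in a Fenwick tree [Fenwick, 1994]. The Jacobian models at iteration $k$ are obtained by correcting those at iteration $\pi(k)$.

Telescoping low-rank models, paid for by a Frobenius norm bound, were used for matrix games in [Karmarkar, O'Carroll, Sidford, 2025; 2026]. Here the line search makes this idea compatible with acceleration. It bounds $\mathsf d(y_k,y_{\pi(k)})^2$ by the decrease of the objective between the two iterations.

**Algorithm 2.** One stage with parameter $T$ and starting point $y_0$

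Put $\alpha=\sqrt{\mu/(2\lambda)}$, and let $K$ be the least integer with $(1+\alpha)^{K-1}\ge16/\alpha^2$. Put
$$\delta=\frac{\alpha^3T}{32mK},\qquad\Lambda=1+\lfloor\log_2K\rfloor,\qquad\theta=\frac{\sqrt{LT}}\Lambda .$$
Set $z_0=y_0$ and compute $\widehat J_i^{\,0}=J_i(y_0)$ for all $i$. For $k=1,\dots,K$:

1. Put $w_k=((1+\alpha)y_{k-1}+\alpha z_{k-1})/(1+2\alpha)$.
2. Obtain $(u_k,y_k^+)$ from Lemma 3 with $w=w_k$, $\bar y=y_{k-1}$ and the matrices $\widehat J_i^{\,k-1}$.
3. Put $e_k=\lambda(w_k-y_k^+)$ and $z_k=(z_{k-1}+\alpha y_k^+-2\alpha e_k/\mu)/(1+\alpha)$.
4. Let $y_k'$ be whichever of $y_k^+$ and $y_{k-1}$ has the smaller value of $P_T$. Find a $\delta$-minimizer $y_k$ of $P_T$ on the segment $[y_k',y_{\pi(k)}]$ with $P_T(y_k)\le P_T(y_k')$.
5. For each $i$, approximate $J_i(y_k)-J_i(y_{\pi(k)})$ within $\theta$ by Lemma 2. Add the result to $\widehat J_i^{\,\pi(k)}$ to obtain $\widehat J_i^{\,k}$.

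Return $(u_K,y_K)$.

**Proposition 2.** *Suppose $P_T(y_0)-P_T^*\le T$. With probability at least $1-\sigma$, Algorithm 2 stops after $\widetilde O(mn+\sqrt{m\kappa})$ component calls, and*
$$P_T(y_K)-P_T^*\le T/4,\qquad H(u_K)\ge\max H-T.$$

## Solving Saddle-Point Problems

### *Affine coupling*

We run $\lceil\log_2(B/\varepsilon)\rceil$ iterations of Algorithm 1. In iteration $s$, we apply Algorithm 2 with $T=B,B/2,\dots$, and stop after the first stage with $T\le\tau_s$. The first stage starts from $y^0$, and each later stage starts from the output of the preceding one. Finally, $\tilde x$ is the mean of the last measure, and $\tilde y$ is computed by one run of L-Katyusha at $\tilde x$.

**Theorem 1.** *Under Conditions 1 and 2, an $(\varepsilon,\sigma)$-solution of (1) can be found with an expected number of*
$$\widetilde O\left(mn+\sqrt{\frac{mL}\mu}\right)$$
*component calls. The hidden factor does not depend on $d$ or $\mathcal R/\rho$.*

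For $\kappa\ge mn^2$, this saves a factor $n$ over [Gladin, Borodich, 2022]. In that range the whole saddle point problem costs, up to logarithms, as many calls as one inner maximization.

### *General coupling*

We now drop Condition 2. As in [Gladin, Borodich, 2022], a subgradient of $F(\cdot,y)$ is assembled from $\nabla g$ and the $\nabla_xf_i$, and $h$ is accessed through its proximal operator. Following [Fomin, Gasnikov, 2026], we maintain a number $b\le G_*$ and a certificate $(\bar x,z,v)$ such that
$$F(\bar x,y)\le v-\tfrac\mu4\|y-z\|^2\quad\text{for all }y.\tag{5}$$
We replace their block of accelerated gradient steps by one proximal step, to which variance reduction applies.

**Algorithm 3.** Proximal certificate transport

Choose $x_0\in\mathcal X$. Set $\bar x=x_0$, $z=y^0$, $v=F(x_0,y^0)+2B$ and $b=F(x_0,y^0)-B$. While $v-b>\varepsilon$, run the following epoch.

1. Put $\gamma=(v-b)/4$ and $\ell=v-2\gamma$. Start Vaidya's method with $\rho'=\rho\gamma/B$. Answer points outside $\mathcal X$ with half-spaces that contain $\mathcal X$.
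2. At a proposed point $x\in\mathcal X$, use L-Katyusha to maximize $F(x,y)-\frac{n\mu}2\|y-z\|^2$ within $\eta=\gamma/(4(n+1))$. Call the result $y^+$.
3. If $F(x,y^+)\ge\ell$, answer with a subgradient of $F(\cdot,y^+)$ at $x$. Otherwise set
$$\bar x\leftarrow\frac{2n\bar x+x}{2n+1},\qquad z\leftarrow y^+,\qquad v\leftarrow\frac{2nv+F(x,y^+)+\gamma/2}{2n+1},$$
and repeat step 2 at the same $x$.
4. End the epoch as soon as $v\le\ell+\gamma$. Also end it, setting $b\leftarrow\ell-\gamma$, if a subgradient in step 3 is zero or the number of answers in Fact 1 is reached.

Return $\tilde x=\bar x$ and a point $\tilde y$ computed by L-Katyusha at $\tilde x$.

**Theorem 2.** *Under Condition 1, Algorithm 3 finds an $(\varepsilon,\sigma)$-solution of (1). In expectation it uses*

- *$\widetilde O(n)$ evaluations of $\nabla g$ and of the value of $F$;*
- *$\widetilde O(mn)$ evaluations of $\nabla_xf_i$;*
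- *$\widetilde O\big(mn+\sqrt{mnL/\mu}\big)$ evaluations of $\nabla_yf_i$ and of the proximal operator of $h$.*

**Remark 1.** If $h$ is $L_h$-smooth and given by a first-order oracle, replace each $f_i$ by $f_i-h$ and $h$ by zero. Then (2) holds with $2(L+L_h)$ in place of $L$, and both theorems apply with this constant.

### *Lower bounds*

The term $\sqrt{m\kappa}$ is needed even when $F$ does not depend on $x$. For $m\ge2$, $\kappa>161m$ and sufficiently small $\varepsilon$, randomized methods require $\Omega(\sqrt{m\kappa})$ calls for the inner problem in high dimension [Woodworth, Srebro, 2016, Theorem 8]. That result is stated for expected error and for queries in the feasible set of $y$. The term $mn$ is needed even when $\kappa=1$.

**Proposition 3.** *Let $n$ be sufficiently large, $L=\mu=1$, $g=h=0$, $B=5n^4$, and let $\mathcal X$ be the ball of radius $n^2$ about the origin. Suppose a randomized method finds an $(n^{-4},1/4)$-solution of every such problem satisfying Conditions 1 and 2 with at most $N$ component calls. Then $N=\Omega(mn/\ln^2n)$.*

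Thus both terms in Theorem 1 are matched up to logarithms. The total number of component calls in Theorem 2 is optimal up to logarithms for $\kappa\le mn$.

## Conclusion

For finite-sum saddle point problems that are affine in the small variable, the costs of dimension and of conditioning add. The proof rests on the Frobenius norm estimate (3) and on line searches that keep the total cost of the Jacobian updates at $\widetilde O(mn+\sqrt{m\kappa})$.

Theorem 1 is a statement about component calls in exact arithmetic. The method stores Jacobian models and uses finite differences. Its auxiliary problems, including the design problem, can be expensive for a general set $\mathcal X$, and evaluations of $g$ and $h$ are not counted. When $\kappa>mn^2$, it uses more gradients in $x$ than the cutting-plane schemes.

Theorem 2 has none of these drawbacks, but it retains a factor $\sqrt n$. We have not determined whether randomized methods need this factor for general coupling.

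## References

*Braverman M., Hazan E., Simchowitz M., Woodworth B.* The gradient complexity of linear regression // COLT. — 2020. — arXiv:1911.02212.

*Doikov N., Nesterov Yu.* Affine-invariant contracting-point methods for convex optimization. — 2020. — arXiv:2009.08894.

*Fenwick P. M.* A new data structure for cumulative frequency tables // Software: Practice and Experience. — 1994. — Vol. 24, No. 3.

*Fomin I., Gasnikov A. V.* Saddle-point problems with a low-dimensional block do not need accurate inner solves. — 2026. — arXiv:2609.32441.

*Gladin E. L., Borodich E. D.* Variance reduction for minimax problems with a small dimension of one of the variables // Computer Research and Modeling. — 2022. — Vol. 14, No. 2. — P. 257–275.

*Güler O.* New proximal point algorithms for convex minimization // SIAM Journal on Optimization. — 1992. — Vol. 2, No. 4.

*Halko N., Martinsson P.-G., Tropp J. A.* Finding structure with randomness // SIAM Review. — 2011. — Vol. 53, No. 2.

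*Hanzely F., Kovalev D., Richtárik P.* Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems // ICML. — 2020.

*Karmarkar I., O'Carroll L., Sidford A.* Solving zero-sum games with fewer matrix-vector products. — 2025. — arXiv:2509.04426.

*Karmarkar I., O'Carroll L., Sidford A.* Solving matrix games with near-optimal matvec complexity. — 2026. — arXiv:2601.02347.

*Kiefer J., Wolfowitz J.* The equivalence of two extremum problems // Canadian Journal of Mathematics. — 1960. — Vol. 12.

*Lezane C., Langer S., Koolen W. M.* Acceleration for affine-coupling problems. — 2026. — arXiv:2609.36997.

*Lin H., Mairal J., Harchaoui Z.* A universal catalyst for first-order optimization // NIPS. — 2015.

*Nesterov Yu.* Lectures on convex optimization. — Springer, 2018.

*Pajor A., Tomczak-Jaegermann N.* Subspaces of small codimension of finite-dimensional Banach spaces // Proceedings of the AMS. — 1986. — Vol. 97.

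*Palaniappan B., Bach F.* Stochastic variance reduction methods for saddle-point problems // NIPS. — 2016.

*Tominin V., Tominin Y., Borodich E., Kovalev D., Gasnikov A., Dvurechensky P.* On accelerated methods for saddle-point problems with composite structure. — 2021. — arXiv:2103.09344.

*Vaidya P. M.* A new algorithm for minimizing convex functions over convex sets // Mathematical Programming. — 1996. — Vol. 73, No. 3.

*Woodworth B., Srebro N.* Tight complexity bounds for optimizing composite objectives // NIPS. — 2016. — arXiv:1605.08003.

*Xu Y.* First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. — 2020. — arXiv:2010.02282.

*Zhang Z., Lan G.* Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. — 2022. — arXiv:2210.05807.

## Proofs

### *Proof of Lemma 1*

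Write $c=c(\nu)$ and $\Sigma=\Sigma(\nu)$. The first column of $\Sigma$ is $\hat c$, so $\hat c^\top\Sigma^{-1}\hat c=1$. Hence $\mathcal X(\nu)$ contains a neighbourhood of $c$ in $\mathcal X$. In particular, it has nonempty interior. By convexity $x\in\mathcal X(\nu)$, which gives $\|u\|\le1$.

Let $u'$ be the new coordinates of a point drawn from $\nu$. Then $\mathbb E\,u'u'^\top=I/(24p)$. The divergence $D_x$ is affine in $x$, so averaging (2) over $\nu$ gives
$$\frac{\mathsf d(y,y')^2}{24p}=\mathbb E\,\frac1m\sum_i\|(J_i(y)-J_i(y'))u'\|^2\le2LD_c(y,y').$$
Finally, $x=\frac16c+\frac56x'$ with $x'\in\mathcal X$. Therefore $D_x=\frac16D_c+\frac56D_{x'}\ge\frac16D_c$, and (3) follows. ∎

### *Proof of Proposition 1*

Put $t=1/(p+1)$. Given $\nu'$ with $\Sigma(\nu')\succ0$, let $\nu''$ be the mixture of $\nu'$ with weight $1-t$ and the point mass at $x_*$ with weight $t$. Put $\omega=\hat x_*^\top\Sigma(\nu')^{-1}\hat x_*$. The determinant formula for a rank-one update gives
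$$\ln\det\Sigma(\nu'')-\ln\det\Sigma(\nu')=p\ln(1-t)+\ln(1+\omega/p)\ge\ln(1+\omega/p)-1.\tag{6}$$
For $\nu'=\nu_0$ the left side is nonpositive. Hence $\omega\le(e-1)p$ and $x_*\in\mathcal X(\nu_0)$. Also $G(c(\nu_0))-G_*\le G(c(\nu_0))-F(x_*,y^0)\le B$.

Assume the claim for $s$, and let $\nu'$ be the measure found in step 2. Then $\nu''$ is supported on $\mathcal X(\nu_s)$, so $\Psi_s(\nu')\le\Psi_s(\nu'')+\tau_s$. Write $c^+=c(\nu_{s+1})$. By convexity and the induction hypothesis,
$$G\big(\tfrac16c(\nu_s)+\tfrac56c(\nu'')\big)\le(1-t)G(c^+)+t\,G\big(\tfrac16c(\nu_s)+\tfrac56x_*\big)\le(1-t)G(c^+)+tG_*+\tau_s .$$
Together with (6), these inequalities give
$$t\,(G(c^+)-G_*)+\tau_s\ln(1+\omega/p)\le3\tau_s .$$
Both terms on the left are nonnegative. Thus $G(c^+)-G_*\le3\tau_s/t=2^{-s-1}B$ and $\omega\le(e^3-1)p<20p$. Since $\Sigma(\nu_{s+1})\succeq\frac56\Sigma(\nu')$, we obtain $x_*\in\mathcal X(\nu_{s+1})$. ∎

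### *Proof of Lemma 2*

*Products with $C$.* Since $\mathcal X$ has nonempty interior, every vector of $\mathbb R^p$ is a linear combination of two vectors $\hat x$ with $x\in\mathcal X$. So a product $Cv$ costs four calls.

By (3), $J_i$ is Lipschitz with constant $L\sqrt{m\beta}$. For a unit vector $z$, the quotient $(q_i(y+tz)-q_i(y))/t$ is therefore within $tL\sqrt{m\beta}$ of $J_i(y)^\top z$. So four calls also give $C^\top z$ to any prescribed accuracy.

*Estimating the norm.* Let $\omega$ denote a standard Gaussian vector. We have $\mathbb E\|C\omega\|^2=\|C\|_F^2$ and $\mathbb E\|C\omega\|^4\le3\|C\|_F^4$. By the Paley–Zygmund inequality, $2\|C\omega\|^2\ge\|C\|_F^2$ with probability at least $1/12$.

Let $V$ be the maximum of $O(\ln(2/\sigma))$ independent copies of $2\|C\omega\|^2$. Using Gaussian concentration for the upper bound, we get, with probability at least $1-\sigma/2$,
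$$\|C\|_F^2\le V\le O(\ln(2/\sigma))\,\|C\|_F^2 .$$
Condition on this event.

*Finding the range.* Put $s=1+\lceil32\pi V/\theta^2\rceil$ and draw independent $\omega_1,\dots,\omega_s$. Let $\Pi$ be the orthogonal projector onto the span of the $C\omega_j$. We bound $\|(I-\Pi)C\|$ by the standard argument for the low-$M^*$ estimate [Pajor, Tomczak-Jaegermann, 1986].

Let $\mathcal E=\{C^\top z:\|z\|\le1\}$. If $z$ is a unit vector with $\Pi z=0$, then $v=C^\top z\in\mathcal E$ is orthogonal to all $\omega_j$. Therefore
$$s\sqrt{2/\pi}\,\|(I-\Pi)C\|\le\sup_{v\in\mathcal E}\sum_{j=1}^s\big(\mathbb E|\langle\omega,v\rangle|-|\langle\omega_j,v\rangle|\big).$$
By symmetrization and the contraction inequality, the expectation of the right side is at most $2\sqrt s\,\mathbb E\|C\omega\|\le2\sqrt s\,\|C\|_F$. Hence $\mathbb E\|(I-\Pi)C\|\le\theta/4$, and $\|(I-\Pi)C\|\le\theta/2$ with probability at least $1/2$.

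Take $\lceil\log_2(2/\sigma)\rceil$ independent batches of this kind. Let the columns of $Q$ be an orthonormal basis of the span of all their images. Enlarging the span cannot increase the error, so $\|C-QQ^\top C\|\le\theta/2$ with probability at least $1-\sigma/2$. Compute a matrix $Y$ with $\|Y-Q^\top C\|\le\theta/2$ by finite differences, using four calls per row, and return $\widehat C=QY$. The total number of calls is $O(s\ln(2/\sigma))$. ∎

### *Proof of Lemma 3*

For pairs $\zeta=(u,y)$ we use the inner product $T\langle u,u'\rangle+\lambda\langle y,y'\rangle$, with norm $|\cdot|$. Let $\zeta^\circ=(u^\circ,y^\circ)$ be the saddle point of the strongly concave-convex function $\mathcal L_T(u,y)+\frac\lambda2\|y-w\|^2$. Put
$$\Delta^\circ=\lambda\|y^\circ-w\|^2+\mathsf d(y^\circ,\bar y)^2/(\beta L).$$

*The procedure.* We make trials with $\Delta=2^jT/\beta$, $j=0,1,\dots$, until one is accepted. In a trial, put
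$$\mathcal B=\{y:\lambda\|y-w\|^2\le4\Delta\},\qquad M=32m(1+\beta\Delta/T),\qquad\eta=1/(6M).$$
Skip the trial if $\operatorname{dom}h$ does not meet $\operatorname{int}\mathcal B$. Otherwise let $\widehat J=\frac1m\sum_i\widehat J_i$, let $I_{\mathcal B}$ be the indicator function of $\mathcal B$, and define
$$A_i(\zeta)=\Big(\frac{\widehat J_i^\top y-q_i(y)}T,\ \frac{(J_i(y)-\widehat J_i)u}\lambda\Big),\qquad A=\frac1m\sum_iA_i,$$
$$\mathcal N(\zeta)=\Big(u+\frac{\partial r(u)-\widehat J^\top y}T,\ \ y-w+\frac{\partial(h+I_{\mathcal B})(y)+\widehat Ju}\lambda\Big).$$
The terms with $\widehat J$ form a skew operator. So $\mathcal N$ is maximal monotone and $1$-strongly monotone. Its resolvent requires no component calls.

Start from any $\zeta_0\in\operatorname{dom}r\times(\operatorname{dom}h\cap\mathcal B)$, with a table $a_i=A_i(\zeta_0)$. At step $t$, draw $i$ uniformly and set
$$v_t=A_i(\zeta_t)-a_i+\frac1m\sum_la_l,\qquad\zeta_{t+1}=(I+\eta\mathcal N)^{-1}(\zeta_t-\eta v_t),\qquad a_i\leftarrow A_i(\zeta_t).$$
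Stop at $t=\lceil C_0M\ln(M\beta\kappa T/(\delta\sigma))\rceil$, where $C_0$ is a sufficiently large absolute constant. With $m$ more calls, compute
$$\xi=(\xi_u,\xi_y)=\frac{\zeta_t-\zeta_{t+1}}\eta-v_t+A(\zeta_{t+1})\in(A+\mathcal N)(\zeta_{t+1}).$$
Accept $(u^+,y^+)=\zeta_{t+1}$ if $y^+\in\operatorname{int}\mathcal B$ and $2T\|\xi_u\|+\lambda^2\|\xi_y\|^2/\mu\le\delta$.

*Acceptance implies (4).* The vector $T\xi_u$ is a subgradient of $-\mathcal L_T(\cdot,y^+)$ at $u^+$, and $\operatorname{dom}r$ has diameter at most $2$. Hence $P_T(y^+)\le\mathcal L_T(u^+,y^+)+2T\|\xi_u\|$. Since the ball constraint is inactive, the second component of the inclusion gives
$$\mathcal L_T(u^+,y)\ge\mathcal L_T(u^+,y^+)+\lambda\langle w-y^++\xi_y,\,y-y^+\rangle+D_{u^+}(y,y^+).$$
By (2), $\lambda\langle\xi_y,y-y^+\rangle+\frac12D_{u^+}(y,y^+)\ge-\lambda^2\|\xi_y\|^2/\mu$. This proves (4).

*A variance bound.* Suppose now that $\Delta\ge\Delta^\circ$ and that the $\widehat J_i$ have the stated accuracy. Then $y^\circ\in\operatorname{int}\mathcal B$ and $0\in(A+\mathcal N)(\zeta^\circ)$. For $\zeta\in\operatorname{dom}r\times\mathcal B$, put
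$$S(\zeta)=\frac1m\sum_i|A_i(\zeta)-A_i(\zeta^\circ)|^2,\qquad\Gamma(\zeta)=D_u(y^\circ,y)+D_{u^\circ}(y,y^\circ).$$
Expanding the divergences shows that $\Gamma(\zeta)$ is the weighted inner product of $A(\zeta)-A(\zeta^\circ)$ and $\zeta-\zeta^\circ$.

Let $E_i=J_i(y^\circ)-\widehat J_i$, so that $\frac1m\sum_i\|E_i\|^2\le2LT+2\beta L\Delta$. The two components of $A_i(\zeta)-A_i(\zeta^\circ)$, multiplied by $-T$ and $\lambda$ respectively, are
$$\int_0^1\big(J_i(y^\circ+s(y-y^\circ))-J_i(y^\circ)\big)^\top(y-y^\circ)\,ds+E_i^\top(y-y^\circ),$$
$$(J_i(y)-J_i(y^\circ))u+E_i(u-u^\circ).$$
By (3) and the convexity of $D_{u^\circ}(\cdot,y^\circ)$, the mean square over $i$ of the integral is at most $\beta L\|y-y^\circ\|^2D_{u^\circ}(y,y^\circ)$. By (2), the mean square of $(J_i(y)-J_i(y^\circ))u$ is at most $2LD_u(y^\circ,y)$. Using $\lambda\|y-y^\circ\|^2\le9\Delta$ and $L/\lambda\le m$, we obtain
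$$\begin{aligned}S(\zeta)&\le\frac{18m\beta\Delta}TD_{u^\circ}(y,y^\circ)+4mD_u(y^\circ,y)+4m\Big(1+\frac{\beta\Delta}T\Big)|\zeta-\zeta^\circ|^2\\&\le M\big(\Gamma(\zeta)+|\zeta-\zeta^\circ|^2\big).\end{aligned}\tag{7}$$
Also $\Gamma(\zeta)\le L\|y-y^\circ\|^2\le m|\zeta-\zeta^\circ|^2$, so $S(\zeta)\le M^2|\zeta-\zeta^\circ|^2$.

*Convergence of the trial.* Let $d_t=|\zeta_t-\zeta^\circ|^2$, and let $S_t=\frac1m\sum_i|a_i-A_i(\zeta^\circ)|^2$ before step $t$. Conditionally on the past,
$$\mathbb E|v_t-A(\zeta^\circ)|^2\le2S(\zeta_t)+2S_t,\qquad\mathbb ES_{t+1}=(1-\tfrac1m)S_t+\tfrac1mS(\zeta_t).$$
The resolvent is $(1+\eta)^{-1}$-Lipschitz and maps $\zeta^\circ-\eta A(\zeta^\circ)$ to $\zeta^\circ$. Since $\mathbb Ev_t=A(\zeta_t)$,
$$(1+2\eta)\,\mathbb Ed_{t+1}\le d_t-2\eta\Gamma(\zeta_t)+2\eta^2S(\zeta_t)+2\eta^2S_t .$$
Put $W_t=(1+2\eta)d_t+4m\eta^2S_t$. By (7), $6\eta^2S(\zeta_t)\le\eta\Gamma(\zeta_t)+\eta d_t$. Therefore
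$$\mathbb EW_{t+1}\le(1+\eta)d_t+\big(1-\tfrac1{2m}\big)4m\eta^2S_t\le(1-\eta/2)W_t .$$
We have $d_0\le4T+9\Delta\le MT$, and hence $W_0=O(M^2T)$. The definition of $\xi$ and the bounds above give, in full expectation,
$$\mathbb E|\xi|^2=O(M^2)\,\mathbb EW_t=O(M^4T)(1-\eta/2)^t .$$
By Markov's inequality and the choice of $t$, with probability at least $1-\sigma$,
$$|\xi|^2<\min\{T/\beta,\ \delta^2/(16T),\ \delta\mu/(2\lambda)\}.$$
Strong monotonicity then gives $|\zeta_{t+1}-\zeta^\circ|^2\le|\xi|^2<\Delta$, so $y^+\in\operatorname{int}\mathcal B$. The other two bounds give the remaining acceptance condition.

*Cost.* With probability at least $1-\sigma$, the procedure stops no later than the first trial with $\Delta\ge\Delta^\circ$. The costs of the trials grow geometrically, so their sum is $\widetilde O(m(1+\beta\Delta^\circ/T))$.

It remains to compare $\Delta^\circ$ with $\Delta^+$. Inequality (4) at $y=y^\circ$ gives
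$$P_T(y^\circ)+\tfrac\lambda2\|y^\circ-w\|^2\ge P_T(y^+)+\tfrac\lambda2\|y^+-w\|^2+\tfrac\lambda2\|y^\circ-y^+\|^2-\delta .$$
Since $y^\circ$ minimizes $P_T+\frac\lambda2\|\cdot-w\|^2$, we get $\lambda\|y^\circ-y^+\|^2\le2\delta$ and $D_{u^+}(y^\circ,y^+)\le m\delta$. The triangle inequality and (3) now give
$$\Delta^\circ\le2\lambda\|y^+-w\|^2+4\delta+2D_{u^+}(\bar y,y^+)+2m\delta\le6\Delta^+.\qquad∎$$

### *Proof of Proposition 2*

We omit the subscript $T$. Let $y_*$ minimize $P$, and put
$$\Phi_k=P(y_k)-P^*+\tfrac\mu4\|z_k-y_*\|^2 .$$
By strong convexity, $\Phi_0\le2T$.

*One iteration.* Let $\chi=\alpha/(1+\alpha)$, and consider
$$Q(y)=\tfrac\mu4\|y-z_{k-1}\|^2+\alpha\langle e_k,y-y_k^+\rangle+\tfrac{\alpha\mu}4\|y-y_k^+\|^2 .$$
Completing the square gives $Q(y)=Q(z_k)+(1+\alpha)\frac\mu4\|y-z_k\|^2$, where
$$Q(z_k)\ge\chi\langle e_k,z_{k-1}-y_k^+\rangle-\alpha^2\|e_k\|^2/\mu .$$
By step 1, $\chi(z_{k-1}-y_k^+)+(y_{k-1}-y_k^+)=(1+\chi)e_k/\lambda$. Since $\alpha^2/\mu=1/(2\lambda)$, it follows that
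$$Q(y_*)+\langle e_k,y_{k-1}-y_k^+\rangle\ge(1+\alpha)\tfrac\mu4\|y_*-z_k\|^2+\frac{\|e_k\|^2}{2\lambda}.$$
Add (4) at $y_{k-1}$ to $\alpha$ times (4) at $y_*$. Use the last display together with $\mathcal L(u_k,\cdot)\le P$, the first inequality in (2), and $P(y_k)\le P(y_k^+)$. This gives
$$(1+\alpha)\Phi_k+\frac{\|e_k\|^2}{2\lambda}+\frac12D_{u_k}(y_{k-1},y_k^+)\le\Phi_{k-1}+2\delta.\tag{8}$$

*Accuracy.* By (8), $\Phi_k\le2T(1+\alpha)^{-k}+2\delta/\alpha$. The choice of $K$ and $\delta$ gives $\Phi_{K-1}+2\delta\le\alpha^2T/4$. Applying (8) with $k=K$, we obtain $\Phi_K\le T/4$ and $\|e_K\|^2/\mu\le T/4$. Minimizing (4) over $y$ now yields
$$H(u_K)\ge\min_y\mathcal L(u_K,y)\ge P^*-\|e_K\|^2/\mu-\delta\ge P^*-T/2 .$$
Weak duality and $\|u\|\le1$ give $P^*\ge\max H-T/2$. Both accuracy claims follow.

*Cost of the line searches.* The values $P(y_k)$ do not increase. So on each segment in step 4, $P$ takes values in $[P^*,P^*+T]$. Ternary search locates a minimizer in a subsegment of relative length at most $\delta/(2T)$ using $O(\ln(T/\delta))$ values. By convexity, the better endpoint of that subsegment is a $\delta$-minimizer. We take the better of this endpoint and $y_k'$. All line searches together cost $\widetilde O(mK)$ calls.

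*Cost of the Jacobian models.* Let $y''=(y_k+y_{\pi(k)})/2$, and let $u''$ maximize $\mathcal L(\cdot,y'')$. The point $y''$ lies on the searched segment, so $P(y'')\ge P(y_k)-\delta$. Using the convexity of $h$, we get
$$\begin{aligned}D_{u''}(y_k,y'')+D_{u''}(y_{\pi(k)},y'')&\le\mathcal L(u'',y_k)+\mathcal L(u'',y_{\pi(k)})-2P(y'')\\&\le P(y_{\pi(k)})-P(y_k)+2\delta .\end{aligned}$$
By (3) and the triangle inequality,
$$\mathsf d(y_k,y_{\pi(k)})^2\le2\beta L\big(P(y_{\pi(k)})-P(y_k)+2\delta\big).$$
The intervals $(\pi(k),k]$ have at most $\Lambda$ different lengths, and intervals of equal length are disjoint. As $P(y_k)$ is nonincreasing, the decreases over the intervals of one length sum to at most $T$. Hence
$$\sum_{k=1}^K\mathsf d(y_k,y_{\pi(k)})^2\le2\beta L(\Lambda T+2K\delta)\le4\beta L\Lambda T .$$

Run each instance of Lemmas 2 and 3 with failure probability $\sigma/((m+1)K)$, and suppose that none fails. The initial matrices cost $2mp$ calls. All corrections together cost
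$$\widetilde O\Big(mK+\frac m{\theta^2}\sum_k\mathsf d(y_k,y_{\pi(k)})^2\Big)=\widetilde O(mK+m\beta\Lambda^3).$$

*Cost of the proximal steps.* The chain $k,\pi(k),\pi(\pi(k)),\dots$ reaches $0$ in at most $\Lambda$ steps. Therefore $\|J_i(y_k)-\widehat J_i^{\,k}\|\le\Lambda\theta=\sqrt{LT}$, as Lemma 3 requires. Summing (8) shows that the quantities $\Delta^+$ of the $K$ steps add up to at most
$$2\Phi_0+(4+m)K\delta\le5T .$$
So the proximal steps cost $\widetilde O(mK+m\beta)$ calls.

Finally, $\beta=O(n)$ and $mK=\widetilde O(m/\alpha)=\widetilde O(m+\sqrt{m\kappa})$. ∎

### *Proof of Theorem 1*

Fix an iteration $s$ of Algorithm 1, and let $u$ maximize $\mathcal L_B(\cdot,y^0)$. By item 4 of Condition 1,
$$P_B^*\ge\min_y\mathcal L_B(u,y)\ge P_B(y^0)-B .$$
Thus the first stage satisfies the hypothesis of Proposition 2. Since $P_T\le P_{T/2}\le P_T+T/4$, a point with error $T/4$ for $P_T$ has error at most $T/2$ for $P_{T/2}$. So every later stage satisfies the hypothesis as well. The last stage returns a $\tau_s$-maximizer of $H$, and the minimum in the definition of $r$ supplies $\nu'$.

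By Proposition 1, $G(\tilde x)-G_*\le\varepsilon$. There are $O(\ln^2(2nB/\varepsilon))$ stages in total. Divide the failure probability $\sigma/2$ equally among them, and abort if a stage exceeds the bound of Proposition 2. By Fact 2 and Markov's inequality, another $\widetilde O(m+\sqrt{m\kappa})$ calls give $\tilde y$ with failure probability at most $\sigma/2$. ∎

### *Proof of Theorem 2*

Let $y(x)$ maximize $F(x,\cdot)$. Strong concavity and item 4 of Condition 1 give $\frac\mu2\|y(x)-y^0\|^2\le B$. Hence
$$F(x_0,y)\le G(x_0)-\tfrac\mu2\|y-y(x_0)\|^2\le F(x_0,y^0)+2B-\tfrac\mu4\|y-y^0\|^2 .$$
Also $G_*\ge F(x_*,y^0)\ge F(x_0,y^0)-B$. So (5) and $b\le G_*$ hold initially, with $v-b=3B$. Assume for now that all subproblems are solved to the required accuracy.

*The certificate is preserved.* Let $\psi(y)=F(x,y)-\frac{n\mu}2\|y-z\|^2$, and let $y^\circ$ be its maximizer. Then $\frac{(n+1)\mu}2\|y^+-y^\circ\|^2\le\eta$. With $t=1/(2(n+1))$, we have
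$$\|y-y^\circ\|^2\ge(1-t)\|y-y^+\|^2-(1/t-1)\|y^+-y^\circ\|^2 .$$
Since $\eta/t=\gamma/2$, it follows that
$$\psi(y)\le\psi(y^+)+\eta-\tfrac{(n+1)\mu}2\|y-y^\circ\|^2\le F(x,y^+)+\tfrac\gamma2-\tfrac{(2n+1)\mu}4\|y-y^+\|^2 .$$
Add $2n$ times (5). The terms with $\|y-z\|^2$ cancel. Dividing by $2n+1$ and using convexity in $x$ gives (5) for the updated certificate.

*The lower bound is preserved.* If $F(x,y^+)\ge\ell$ and $a$ is the subgradient in step 3, then $G(x')\ge\ell+\langle a,x'-x\rangle$ on $\mathcal X$. If $a=0$, this gives $G_*\ge\ell$. Otherwise the returned half-space contains $\{x'\in\mathcal X:G(x')<\ell\}$.

Suppose $G_*<\ell-\gamma$. By convexity, that set then contains $(1-\gamma/B)x_*+(\gamma/B)\mathcal X$, and hence a ball of radius $\rho'$. In this case the number of answers in Fact 1 cannot be reached. So the update of $b$ is valid.

*Cost.* Each epoch multiplies $v-b$ by at most $3/4$. There are thus $O(\ln(2B/\varepsilon))$ epochs, and at the end $G(\bar x)-G_*\le v-b\le\varepsilon$.

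A certificate update occurs only when $F(x,y^+)<\ell$ and $v>\ell+\gamma$. It therefore lowers $v$ by at least $\gamma/(4n+2)$, and an epoch has at most $4n+2$ updates. Together with Fact 1, this gives $\widetilde O(n)$ subproblems, values of $F$ and subgradients in $x$.

Include the quadratic term of a subproblem in each $f_i$. Then (2) holds with constants $(n+1)\mu$ and $2(L+n\mu)$. Inequality (5) at $y^0$ gives $\frac\mu4\|z-y^0\|^2\le3B$, so
$$\|z-y^\circ\|^2\le\|z-y(x)\|^2=O(B/\mu).$$
One full proximal gradient step from $z$ therefore has error $O((\kappa+n)B)$. Starting there, Fact 2 and Markov's inequality solve the subproblem with $\widetilde O(m+\sqrt{m\kappa/n})$ evaluations, with a failure probability small enough for a union bound over all subproblems.

The total is $\widetilde O(mn+\sqrt{mn\kappa})$. This also covers the final computation of $\tilde y$. ∎

### *Proof of Proposition 3*

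We use [Braverman et al., 2020, Theorem 2.1]. It provides absolute constants $c_1,c_2>0$ and, for every large $n$, a random $n\times n$ matrix $Y$ with $0\preceq Y\preceq I$ and $\lambda_{\max}(Y)\ge1-c_1n^{-2}$ that has the following property. Any method that uses at most $n/2$ products with $Y$ misses $\lambda_{\max}(Y)$ by at least $1/(20n^2)$ with probability at least $c_2$.

Put $A=(1+n^{-2})I-Y$, so that $n^{-2}I\preceq A\preceq2I$. For a unit vector $b$ and matrices $C_i$ with mean $A$, let
$$f_i(x,y)=\langle y,C_ix-b\rangle-\tfrac12\|y\|^2 .$$
Then $G(x)=\frac12\|Ax-b\|^2$ and $G_*=0$. The assumptions of the proposition hold with $y^0=0$.

*A linear solver.* Choose an index $i_*$ uniformly. Let $Z_1,\dots,Z_m$ have independent $N(0,s^2)$ entries, and put
$$C_i=Z_i-\frac1m\sum_lZ_l+m\,\mathbf 1_{\{i=i_*\}}A .$$
Only calls to the component $i_*$ require products with $A$, two per call. For different values of $i_*$, the laws of $(C_1,\dots,C_m)$ are fixed translates of one Gaussian law within its support. As $s\to\infty$, their total variation distances tend to zero uniformly over $\|A\|\le2$. So for large $s$, the expected number of calls to $i_*$ is at most $2N/m$.

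Stop the method if it exceeds $8N/m$ such calls. We obtain a solver that uses $O(N/m)$ products and returns $x$ with $\|Ax-b\|\le\sqrt2\,n^{-2}$ with probability at least $1/2$. The residual can be checked with one product. Hence $O(\ln n)$ repetitions reduce the failure probability to $1/n$.

*Inverse iteration.* Draw a uniformly random unit vector $v$, and apply the solver $k=\lceil c_3\ln n\rceil$ times, with rescaling, to approximate $A^{-k}v$. If all solves succeed, the error is at most
$$\big((1+\sqrt2n^{-2})^k-1\big)\|A^{-1}\|^k\le\|A^{-1}\|^k/(2n).$$
With probability $1-o(1)$, the component of $v$ along a top eigenvector of $A^{-1}$ is at least $1/n$ in absolute value. The norm of the computed vector then lies between $\|A^{-1}\|^k/(2n)$ and $2\|A^{-1}\|^k$.

Its $k$th root determines $\lambda_{\min}(A)\le(1+c_1)n^{-2}$ with relative error $O(1/c_3)$. For a large constant $c_3$, this estimates $\lambda_{\max}(Y)$ with error below $1/(20n^2)$, with probability $1-o(1)$. The number of products used is $O((1+N/m)\ln^2n)$, and by the cited theorem it must exceed $n/2$. Hence $N=\Omega(mn/\ln^2n)$. ∎
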